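# A Square-Root Law in the Number of Adaptive Penalty Gains for Nonsmooth Quaternion Convex Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Quaternion-valued neurodynamic approaches (QNAs) can avoid a global penalty parameter by letting each local gain integrate its own constraint violation. This paper determines what this rule costs in convergence rate. We consider finite convex functions of $n$ quaternion variables, with $m$ gains, and assume that an exact penalty exists. Let $R$ be the distance from the initial state and gains to the equilibrium set. At first, for each horizon $T$ and each $G\ge 1/T$, a linear program with a $G$-Lipschitz penalty map is constructed whose violation at time $T$ is at least $R\sqrt{\min\{m,4n,GT\}}/(9T)$. Then this bound is proved to be optimal up to a constant, except for a factor $\ln(2n)$ when the dimension gives the minimum. In particular, the optimality residual is $O(\sqrt m\,R/T)$ without averaging, smoothness or strong convexity. Finally, adaptive gains on the agents and edges of a connected $N$-agent network are shown to give the rate $O(\sqrt N\,R/T)$ under Slater's condition. When $4n\ge N$ and $T$ is large, the factor $\sqrt N$ is necessary on every such network, both for this scheme and for the QNA of Li, Luan, Qin and Feng.

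**INDEX TERMS** Adaptive controller, convergence rate, exact penalty, lower bound, multi-agent system, quaternion-valued neurodynamic approach (QNA).

## I. INTRODUCTION

Quaternion variables keep the channels of a color image, or the components of an attitude, together in one object. When the data are spread over $N$ agents, this leads to the quaternion distributed optimization problem (QDOP)

$$\min \sum_{i=1}^N g_i(p)\quad \text{s.t. } h_i(p)\le 0,\ D_ip=d_i,\ i=1,\dots,N, \tag{1}$$

where $p\in\mathbb H^n$, and $g_i$ and the components $h_{ik}$ of $h_i$ are real-valued convex functions.

The QNAs in [1] and [2] use penalty parameters that must be estimated beforehand. Li, Luan, Qin and Feng [3] instead give each agent a gain whose derivative is its own constraint violation. Related controllers appeared earlier for set constraints in [4] and for edge disagreements in [5], and discrete updates of this kind are studied in [6]. The guarantees given for these controllers are asymptotic, and [3] names faster convergence as future work.

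A system with such gains is a saddle flow. A general saddle flow may rotate forever. Standard splitting and primal-dual methods have worst-case last-iterate residuals of order $T^{-1/2}$ [7]–[9], and faster rates are obtained by adding time-dependent damping or anchoring [10], [11]. To our knowledge, the worst-case rate of the adaptive penalty law on merely convex problems has not been determined. The contributions of this paper are as follows.

- A linear program is constructed in which a pulse of violation travels through the constraints one after another. In high dimension, $m$ separate gains can then be worse than one shared gain by a factor of order $\sqrt m$ (Theorem 6 and Remark 11).
- In comparison with [3]–[6], a last-iterate rate $O(\sqrt m\,R/T)$ is proved for the adaptive penalty flow whenever it has an equilibrium. The factor $\sqrt m$ can be replaced by $\sqrt n\ln(2n)$, however many gains are used (Theorem 10).
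- The lower bound is transferred to the QNA of [3] on every connected graph, for large horizons. Replacing its consensus integrator by adaptive edge gains gives an upper bound of the same order when $4n\ge N$ (Theorem 12).

The lower bounds concern these dynamics, and not all algorithms. Section II collects the tools, Section III describes the models, Section IV proves the results, Section V gives two examples, and Section VI concludes.

## II. PRELIMINARIES

### A. NOTATIONS AND GRAPH THEORY

All norms are Euclidean, and inequalities between real vectors are componentwise. The graph $\mathcal G$ is undirected and connected, with $N\ge2$ nodes, edge set $\mathcal E$, neighbor sets $\mathcal N^i$ and Laplacian $L$. We write $\boldsymbol p=\mathrm{col}(p_1,\dots,p_N)$ and $\boldsymbol L=L\otimes I_n$. The pseudoinverse of $\boldsymbol L$ is $\boldsymbol L^+$.

### B. QUATERNION CONVEX ANALYSIS

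Let $\mathcal R$ denote the real part. The inner product $\langle p,q\rangle=\mathcal R(p^{\mathrm H}q)$ identifies $\mathbb H^n$ with $\mathbb R^{4n}$, and this is the only structure that the proofs use. For convex $g:\mathbb H^n\to\mathbb R$, put

$$\partial g(p)=\{\xi: g(q)\ge g(p)+\langle \xi,q-p\rangle\ \text{for all } q\}.$$

This is the set in [3, Proposition 10]. The componentwise formula in [3, Definition 6] can give a larger set, such as a cube instead of a ball for $\|p\|$ at $0\in\mathbb H$, and is not used here.

### C. NECESSARY LEMMAS

*Lemma 1 ([12, Theorem 3.1]):* Let $\mathcal A$ be a maximal monotone operator on a Euclidean space. From each point of its domain, $\dot w\in-\mathcal Aw$ has a unique Lipschitz solution on $[0,\infty)$. The right derivative exists at every time, is the least-norm element of $-\mathcal Aw$, and has nonincreasing norm. The distance between two solutions is nonincreasing.

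Dots denote right derivatives below.

*Lemma 2:* Let $I$ be a bounded interval, let $a,b:I\to\mathbb R^Q$ be bounded and measurable, and put $\mathcal K(t,t')=\langle a(t),b(t')\rangle$. If $\mathcal K(t,t)\ge0$ for all $t$, then

$$\Big(\int_I\sqrt{\mathcal K(t,t)}\,dt\Big)^2\le Q\int_I\!\int_I|\mathcal K(t,t')|\,dt\,dt'.$$

*Lemma 3:* There are edge weights $\rho_{ij}\ge0$ with sum $N-1$ such that, for all $\boldsymbol p$,

$$\Big(\sum_{\{i,j\}\in\mathcal E}\|p_i-p_j\|^2\Big)^{1/2}\le\sum_{\{i,j\}\in\mathcal E}\sqrt{\rho_{ij}}\,\|p_i-p_j\|.$$

Lemma 2 is an integral form of the rank bound of Fan and Hoffman [13]. The weights in Lemma 3 are effective resistances, and the value of their sum is due to Foster [14]. Both lemmas are proved in the Appendix.

## III. PROBLEM DESCRIPTION

Let $g:\mathbb H^n\to\mathbb R$ and $U_1,\dots,U_m:\mathbb H^n\to[0,\infty)$ be convex, and put $W=\mathrm{col}(U_1,\dots,U_m)$. To minimize $g$ subject to $W(p)=0$, the adaptive penalty QNA is

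$$\begin{cases}\dot p\in-\partial g(p)-\sum_{k=1}^m u_k\,\partial U_k(p)\\ \dot u=W(p),\quad u(0)>0.\end{cases} \tag{2}$$

*Assumption 4:* QNA (2) has an equilibrium. That is, there are $p^*$ and $u^*\ge0$ such that $W(p^*)=0$ and $p^*$ minimizes $g+\langle u^*,W\rangle$.

Write $w=(p,u)$ and $\mathcal L(p,u)=g(p)+\langle u,W(p)\rangle$. The saddle operator

$$\mathcal Aw=\partial_p\mathcal L(p,u)\times\big(-W(p)+\mathbf N_{\mathbb R^m_+}(u)\big)$$

is maximal monotone [15]. Along its flow $u$ is nondecreasing, so the normal cone $\mathbf N_{\mathbb R^m_+}(u)$ is trivial. Hence Lemma 1 applies to (2).

Let $w^*=(p^*,u^*)$ be the equilibrium nearest to $w(0)$, and put $R=\|w(0)-w^*\|$. The optimality residual

$$r(t)=\|\dot w(t)\|=\Big(\mathrm{dist}\big(0,\partial_p\mathcal L(p(t),u(t))\big)^2+\|W(p(t))\|^2\Big)^{1/2}$$

is nonincreasing. It dominates the violation $\|W(p(t))\|$.

For QDOP (1), define the local penalties

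$$V_i(p)=\sum_k\max\{0,h_{ik}(p)\}+\|D_ip-d_i\|.$$

When there are no equality constraints, the QNA in [3, (16)] reads

$$\begin{cases}\dot p_i\in-\partial g_i(p_i)-u_i\partial V_i(p_i)-\sum_{j\in\mathcal N^i}(z_i-z_j+p_i-p_j)\\ \dot u_i=V_i(p_i),\qquad \dot z_i=\sum_{j\in\mathcal N^i}(p_i-p_j).\end{cases} \tag{3}$$

It is the saddle flow of $\sum_i(g_i+u_iV_i)(p_i)+\langle\boldsymbol z+\frac12\boldsymbol p,\boldsymbol{Lp}\rangle$, so Lemma 1 applies to it as well. Replacing the integrator $\boldsymbol z$ by edge gains of the type used in [5] gives, with or without equality constraints,

$$\begin{cases}\dot p_i\in-\partial g_i(p_i)-u_i\partial V_i(p_i)-\sum_{j\in\mathcal N^i}u_{ij}\eta_{ij}\\ \dot u_i=V_i(p_i),\qquad \dot u_{ij}=\|p_i-p_j\|.\end{cases} \tag{4}$$

Here each edge has one gain $u_{ij}=u_{ji}$, and $\eta_{ij}=-\eta_{ji}$ is a subgradient of the norm at $p_i-p_j$. Initial gains are positive. For (3) and (4), $R$ again denotes the distance from the full initial state to the equilibrium set.

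*Assumption 5:* QDOP (1) has an optimal solution, and some feasible point satisfies all its inequalities strictly.

QNA (4) is an instance of (2) on $\mathbb H^{Nn}$ with $N+|\mathcal E|$ gains. Under Assumption 5, the local constraints and the equations $p_i=p_j$ have Lagrange multipliers [16, Theorem 28.2]. With sufficiently large gains the penalized objective majorizes the Lagrangian, so Assumption 4 holds for (4).

## IV. MAIN RESULTS

We begin with the lower bound.

*Theorem 6:* Let $m,n\ge1$, let $G,T>0$ with $GT\ge1$, and let $u(0)>0$ be arbitrary. There are a linear objective $g$, penalties $U_k$ that are the positive parts of strictly feasible affine constraints, and an initial state $p(0)$ such that Assumption 4 holds, $W$ is $G$-Lipschitz, $R>0$, and the solution of (2) satisfies

$$\|W(p(T))\|\ge\frac{R}{9T}\sqrt{\min\{m,4n,GT\}}.$$

*Proof:* Put $\kappa=\min\{m,4n,GT\}$, and let $\nu=2K+1$ be the largest odd integer not exceeding $\kappa$. We use $\nu$ real coordinates $x\in\mathbb R^\nu$ of $p$, and $\nu$ gains. The data do not depend on the other coordinates, which start at zero. The other constraints are $-1\le0$. These coordinates and gains stay constant and are omitted.

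Let $\theta_k=2\pi k/\nu$ for $k=1,\dots,\nu$. Sampling at these points identifies $\mathbb R^\nu$ with the real trigonometric polynomials of degree at most $K$, and

$$\sum_k\phi(\theta_k)\psi(\theta_k)=\frac\nu{2\pi}\int_0^{2\pi}\phi\psi .$$

Define $A\phi=\phi'+\bar\phi$, where $\bar\phi$ is the mean of $\phi$. Then $A^{\mathrm T}\phi=-\phi'+\bar\phi$ and $\|A\|=\max\{1,K\}\le GT$.

With $c_j=1-j/(K+1)$, consider the Fejér kernel $F$ and the function $S$ given by

$$F(\theta)=1+2\sum_{j=1}^Kc_j\cos j\theta\ge0,\qquad S(\theta)=2\sum_{j=1}^K\frac{c_j}{j}\sin j\theta.$$

For $\theta\in[0,\pi]$, $S(\theta)=\int_0^\theta F-\theta$ is a difference of two numbers in $[0,\pi]$. Since $S$ is odd and periodic, $|S|\le\pi<4\sin1$. Therefore

$$u_k^\circ=u_k(0)-S(\theta_k)+4\sin1>0.$$

Take

$$g(x)=-\langle u^\circ,Ax\rangle/T,\qquad U_k(x)=\max\{0,(Ax)_k/T\}.$$

The map $W$ is $G$-Lipschitz, and the constant vector $-1$ is strictly feasible. Since $g+\langle u^\circ,W\rangle\ge0$, the point $(0,u^\circ)$ is an equilibrium.

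For $\tau=t/T\in[0,1]$, set

$$\begin{aligned}x_k(t)&=S(\theta_k+\tau)+4\cos(\tau-1),\\ u_k(t)&=u_k^\circ+S(\theta_k+\tau)+4\sin(\tau-1).\end{aligned} \tag{5}$$

Then $(Ax)_k=F(\theta_k+\tau)-1+4\cos(\tau-1)>0$, so every constraint is violated. In this region, (2) becomes

$$T\dot x=-A^{\mathrm T}(u-u^\circ),\qquad T\dot u=Ax.$$

Both equations hold for (5) because $S'=F-1$ and $\bar S=0$. Thus (5) is the solution on $[0,T]$.

By Parseval's identity,

$$R^2\le\|x(0)\|^2+\|u(0)-u^\circ\|^2=\nu\Big(16+4\sum_{j}\frac{c_j^2}{j^2}\Big)\le23\nu. \tag{6}$$

Moreover, $2\sum_jc_j^2=K\nu/(3K+3)\ge(\nu-2)/3$ and $\nu>\kappa-2$. Hence

$$T^2\|W(x(T))\|^2=\nu\Big(16+2\sum_jc_j^2\Big)\ge\frac{\nu\kappa}3. \tag{7}$$

The initial point is infeasible, so $R>0$. The ratio $T^2\|W(x(T))\|^2/R^2$ is at least $\kappa/69$, which proves the theorem. ■

Next, we show how far any example can go. In the following estimates, Assumption 4 holds and $w$ solves (2). Put

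$$y(t)=W(p(t))=\dot u(t),\qquad E(t)=\mathcal L(p(t),u(t))-g(p^*).$$

Since $\|w(t)-w^*\|\le R$, the gains increase to a limit $u^\infty$ with $\|u^\infty-u(0)\|\le2R$. Assumption 4 and the inclusion $-\dot p\in\partial_p\mathcal L$ give

$$\langle u-u^*,\dot u\rangle\le E\le-\langle p-p^*,\dot p\rangle. \tag{8}$$

In particular, $-\|u^*\|\,r\le g(p)-g(p^*)\le R\,r$, so the residual also controls the objective error.

By convexity of $\mathcal L(\cdot,u(s))$, the linearization error

$$\begin{aligned}B(s,t)&=\mathcal L(p(t),u(s))-\mathcal L(p(s),u(s))+\langle\dot p(s),p(t)-p(s)\rangle\\ &=E(t)-E(s)+\langle u(s)-u(t),y(t)\rangle+\langle\dot p(s),p(t)-p(s)\rangle\end{aligned} \tag{9}$$

is nonnegative for all $s,t\ge0$. Adding two copies gives

$$B(s,t)+B(t,s)=-\langle\dot w(s)-\dot w(t),w(s)-w(t)\rangle. \tag{10}$$

The function $E$ is locally Lipschitz, and $B(s,\cdot)$ is minimal at $s$. Differentiating (9) there yields, almost everywhere,

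$$\dot E=\|y\|^2-\|\dot p\|^2=2\|y\|^2-r^2. \tag{11}$$

The first lemma adapts the weighted energy argument for gradient flows [12]. It reduces the rate to the length of the gain curve.

*Lemma 7:* For $T>0$, let

$$M=\sup_{0<t\le T}t\,r(t),\qquad \Lambda=\sup_{0<t\le T/2}\int_t^{2t}\|y\|.$$

Then $M\le4R+12\Lambda$.

*Proof:* By (8) and (11),

$$\frac d{dt}\big(t^2E+t\|p-p^*\|^2\big)\le R^2+t^2(2\|y\|^2-r^2).$$

Integrate over $[0,\tau]$ with $\tau\le T$. Since $r$ is nonincreasing, $-E\le Rr$ and $t\|y\|\le M$, we obtain

$$\tfrac13\tau^3r(\tau)^2\le\tau R^2+\tau RM+2M\int_0^\tau t\|y\|\,dt.$$

Splitting at the points $2^{-i}\tau$ bounds the last integral by $2\tau\Lambda$. Hence $M^2\le3R^2+3RM+12\Lambda M$. If $M>4R$, then $3R^2\le RM$, and the claim follows. ■

*Lemma 8:* For all $T,\sigma>0$,

$$\|w(T+\sigma)-w(T)\|^2\le10R^2\sigma/T.$$

*Proof:* Let $s=t+\sigma'$ with $\sigma'\ge0$. From $B(s,t)\ge0$, $y\ge0$ and the monotonicity of $u$,

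$$\langle\dot w(s),w(s)-w(t)\rangle\le E(t)-E(s)+\langle u^\infty-u(t),\dot u(t)\rangle+\langle u(s)-u(0),\dot u(s)\rangle.$$

Integrate over $t\in[0,T]$. By (8), the integral of $E$ over any interval has absolute value at most $R^2/2$. Each of the last two terms contributes at most $\frac12\|u^\infty-u(0)\|^2\le2R^2$. The total is therefore at most $5R^2$. Integrating over $\sigma'\in[0,\sigma]$ gives

$$\int_0^T\|w(t+\sigma)-w(t)\|^2dt\le10R^2\sigma.$$

The integrand is nonincreasing by Lemma 1. ■

The next lemma removes the number of gains. Its idea is that a penalty with a large gain must be almost affine along the trajectory, while the affine functions of $p$ form a space of dimension only $4n+1$.

*Lemma 9:* Let $Q=4n+1$. For every $T>0$ and every integer $J\ge1$,

$$\int_T^{2T}\|y\|\le\sqrt Q\,\big(10JR+18\cdot2^{-J/2}\,T\,r(T)\big).$$

*Proof:* Put $\mu=Tr(T)$. The proof has three steps.

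*Step 1: Linearization at each scale.* For $j\ge0$, divide $[T,2T)$ into $2^j$ intervals $I$ of length $\lambda=2^{-j}T$, called the intervals of level $j$. Choose $s_I\in I+\lambda$ so that $\int_IB(s_I,t)\,dt$ does not exceed its average over $I+\lambda$. Let

$$b_j=\sum_{I\text{ of level }j}\int_IB(s_I,t)\,dt.$$

By (10) and $B\ge0$,

$$b_j\le\frac1\lambda\int_0^{2\lambda}\!\!\int_T^{2T}B(t+\sigma,t)\,dt\,d\sigma\le\frac1{2\lambda}\int_0^{2\lambda}\|w(T+\sigma)-w(T)\|^2d\sigma.$$

Lemma 8 and the bound $\|w(T+\sigma)-w(T)\|\le\sigma r(T)$ now give

$$b_j\le\min\{10R^22^{-j},\ \tfrac43\mu^24^{-j}\}. \tag{12}$$

At $s=s_I$, write $-\dot p(s)=\xi+\sum_ku_k(s)\zeta_k$ with $\xi\in\partial g(p(s))$ and $\zeta_k\in\partial U_k(p(s))$. For $t\in I$, define

$$\ell_k^j(t)=U_k(p(s))+\langle\zeta_k,p(t)-p(s)\rangle,\qquad \varepsilon^j(t)=y(t)-\ell^j(t)\ge0.$$

The linearization error of $g$ is nonnegative too, so

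$$\langle u(s_I),\varepsilon^j(t)\rangle\le B(s_I,t). \tag{13}$$

*Step 2: Assigning each violation to a scale.* By (12) and (13),

$$\sum_j\int_T^{2T}\varepsilon_k^j\le\sum_j\frac{b_j}{u_k(0)}<\infty.$$

Thus $\varepsilon_k^j(t)\to0$ as $j\to\infty$ for almost every $t$. Set $y_k^j(t)=y_k(t)$ if $j$ is the first level with $\varepsilon_k^j(t)\le y_k(t)/2$, and set $y_k^j(t)=0$ otherwise. Then $y=\sum_jy^j$ almost everywhere, and

$$\langle y^j,\ell^j\rangle\ge\tfrac12\|y^j\|^2\quad(j\ge0),\qquad y^j\le2\varepsilon^{j-1}\quad(j\ge1). \tag{14}$$

*Step 3: The rank bound.* On an interval $I$ of level $j$, let $\mathcal K(t,t')=\langle y^j(t),\ell^j(t')\rangle$. This is affine in $p(t')$, so Lemma 2 applies with $b(t')=(1,p(t'))\in\mathbb R^Q$. Put $\Delta_I=\int_Iy$. From $|\ell_k^j|\le y_k+\varepsilon_k^j$ and $0\le y^j\le y$, we obtain

$$\Big(\int_I\|y^j\|\Big)^2\le2Q\int_I\!\int_I|\mathcal K|\le2Q\,Z_I,\qquad Z_I=\int_I\langle\Delta_I,y^j+\varepsilon^j\rangle. \tag{15}$$

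For $j\ge1$, let $I'$ be the interval of level $j-1$ containing $I$. Both $s_I$ and $s_{I'}$ lie to the right of $I$, so $\Delta_I\le u(s_I)$ and $\Delta_I\le u(s_{I'})$. By (12)–(14),

$$\sum_IZ_I\le2b_{j-1}+b_j\le2^{-j}\min\{50R^2,\ 12\mu^22^{-j}\}.$$

Summing the square roots of (15) over the $2^j$ intervals and using the Cauchy–Schwarz inequality gives

$$\int_T^{2T}\|y^j\|\le\sqrt Q\,\min\{10R,\ 5\mu2^{-j/2}\}.$$

For $j=0$, we have $Z_I\le\|\Delta_I\|^2+b_0\le14R^2$, so the bound $10\sqrt Q\,R$ also holds. Use the first bound for $j<J$ and sum the second over $j\ge J$. ■

*Theorem 10:* Under Assumption 4, every solution of (2) satisfies the following for all $T>0$.

1) With an absolute constant $C$,
$$r(T)\le\min\{28\sqrt m,\ C\sqrt n\ln(2n)\}\,\frac RT.$$

2) If $W$ is $G$-Lipschitz with $G>0$, then $\|W(p(T))\|\le7R\sqrt{G/T}$.

*Proof:* 1) Since $y\ge0$,

$$\Lambda\le\sum_k\int_0^\infty y_k=\sum_k\big(u_k^\infty-u_k(0)\big)\le2\sqrt m\,R.$$

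Lemma 7 gives $M\le28\sqrt m\,R$.

Next, take $J=\lceil\log_2Q\rceil+18$ in Lemma 9. Then $12\Lambda\le120J\sqrt Q\,R+M/2$. Since $M\le Tr(0)$ is finite, Lemma 7 gives $M\le(8+240J\sqrt Q)R$, which is the second bound.

2) Compare $y(T)$ with the average of $y$ over $[T,T+\sigma]$. By Lemma 8,

$$\|y(T)\|\le\frac{\|u(T+\sigma)-u(T)\|}\sigma+G\max_{0\le\sigma'\le\sigma}\|p(T+\sigma')-p(T)\|\le\Big(\frac1\sigma+G\Big)R\sqrt{\frac{10\sigma}T}.$$

Take $\sigma=1/G$. ■

*Remark 11:* For $GT\ge1$, Theorems 6 and 10 show that the worst-case violation has order $R\sqrt{\min\{m,n,GT\}}/T$. The only loss is the factor $\ln(2n)$ when $n$ is the smallest of the three. For instance, if $G=1$ and $n\ge m$, the order is $R/\sqrt T$ for $1\le T\le m$ and $\sqrt m\,R/T$ afterwards.

The factor $\sqrt m$ comes from keeping the gains separate. Indeed, solve the same problem with the single convex penalty $\|W\|$ and the initial gain $\|u(0)\|$. Then $(p^*,\|u^*\|)$ is an equilibrium by the Cauchy–Schwarz inequality (compare [6, Lemma 2]), and it lies within $R$ of the initial point. Theorem 10 with one gain gives $\|W(p(T))\|\le28R/T$. However, evaluating $\|W\|$ requires information from all constraints.

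We now return to the multi-agent system.

*Theorem 12:* Let $\mathcal G$ be any connected undirected graph with $N\ge2$ nodes.

1) Under Assumption 5, QNA (4) satisfies $r(T)\le38\sqrt N\,R/T$ for all $T>0$.

2) Fix $n$, positive initial gains, and one of the QNAs (3) and (4). For every sufficiently large $T$, there are a linear program (1), without equality constraints and satisfying Assumption 5, and an initial state with $R>0$ such that
$$\Big(\sum_{i=1}^NV_i(p_i(T))^2\Big)^{1/2}\ge\frac R{9T}\sqrt{\min\{N,4n\}}.$$

*Proof:* 1) Let $\omega$ have entry $1$ for each agent and entry $\sqrt{\rho_{ij}}$ for each edge. Lemma 3 gives $\|y\|\le\langle\omega,y\rangle$ and $\|\omega\|^2=2N-1$. Thus

$$\Lambda\le\langle\omega,u^\infty-u(0)\rangle\le2R\sqrt{2N},$$

and Lemma 7 gives the claim.

2) Take the construction of Theorem 6 with $m=N$ and $G=N/T$, so that $\kappa=\min\{N,4n\}$. Regard its solution $x(t)$ and the rows $a_1,\dots,a_\nu$ of $A$ as vectors of $\mathbb H^n$. For $i>\nu$, put $a_i=0$ and $u_i^\circ=u_i(0)$.

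Let $\gamma=\sqrt N/T$. Give agent $i$ the objective $g_i(p)=-\gamma u_i^\circ\langle a_i,p\rangle$ and, if $i\le\nu$, the constraint $\gamma\langle a_i,p\rangle\le0$. The origin is optimal and Assumption 5 holds.

Consider the curve $p_i(t)=x(t)/\sqrt N$ with the gains (5). It satisfies $\dot u_i=V_i(p_i)$ on $[0,T]$. By the equation for $x$, the vectors

$$\delta_i=\dot p_i+\gamma(u_i-u_i^\circ)a_i$$

sum to zero. Hence $\boldsymbol z=-\boldsymbol L^+\boldsymbol\delta$ satisfies $\boldsymbol{Lz}=-\boldsymbol\delta$. By (5), $T\boldsymbol\delta$ is a fixed smooth function of $t/T$. Therefore $\boldsymbol z=O(T^{-1})$ and $\dot{\boldsymbol z}=O(T^{-2})$ uniformly on $[0,T]$, with constants independent of $T$.

For QNA (4), put $\eta_{ij}=(z_i-z_j)/u_{ij}(0)$. For large $T$ these vectors have norm at most one, so the curve is an exact solution with constant edge gains. The point with $\boldsymbol p=0$, agent gains $u^\circ$ and the same edge gains is an equilibrium. Thus (6) and (7) give the claim.

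For QNA (3), the curve $(\boldsymbol p,u,\boldsymbol z)$ satisfies the equations for $\boldsymbol p$ and $u$ exactly. It satisfies the equation for $\boldsymbol z$ with error $O(T^{-2})$. By monotonicity, its distance from the exact solution with the same initial point is at most the integral of this error, which is $O(T^{-1})$. Each $V_i$ has Lipschitz constant $O(T^{-1})$, so by (7) the exact solution satisfies

$$T^2\sum_iV_i(p_i(T))^2\ge\frac{\nu\kappa}3-O(T^{-1}).$$

Since $(0,u^\circ,0)$ is an equilibrium, (6) gives $R^2\le23\nu+O(T^{-2})$. The claim follows for large $T$ because $69<81$. ■

*Remark 13:* In part 1), $r$ dominates both the local violations and the edge disagreements. The constant does not involve the number of edges, although $R$ may depend on the graph. In part 2), the bounded local sets required in [3, Assumption 12] are obtained by adding a ball constraint so large that it is never active.

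## V. ILLUSTRATIVE EXAMPLES

The linear programs above depend on the horizon. The first example shows that the exponent of $T$ cannot be raised on a fixed problem either.

*Example 14:* Let $\phi:[0,\infty)\to(0,\infty)$ be continuously differentiable, convex, strictly decreasing and integrable. Put $u(t)=1+\int_0^t\phi$ and define $f$ by

$$f'(\phi(t))=-\dot\phi(t)-u(t).$$

The right side decreases to $-u^\infty$ as $\phi$ decreases to zero. Thus $f$, extended affinely outside $[0,\phi(0)]$, is convex and Lipschitz.

On $\mathbb H$, take $g(p)=f(\mathcal R(p))$ and $U_1(p)=\max\{0,\mathcal R(p)\}$. Then $(0,u^\infty)$ is an equilibrium, and $(\phi,u)$ solves (2) with violation exactly $\phi(t)$. For example, the violation can equal $1/((t+2)\ln^2(t+2))$ at all times. Giving all agents the same data and initial state produces the same behavior in (3) and (4).

The second example explains why the integrator was replaced in (4). It adapts the familiar pair of nearly parallel lines (see [7]).

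*Example 15:* Let $N=2$, $n=1$, $T\ge1$ and $s=\sin\theta=T^{-1/2}$. Take $g_{1,2}(p)=21\,|\langle\mathbf ie^{\pm\mathbf i\theta},p\rangle|$ with no constraints. Let $a,b$ solve

$$\dot a=-2s(b+sa),\qquad\dot b=2sa,\qquad a(T)=1,\quad b(T)=0.$$

Since $\frac d{dt}(a^2+b^2)=-4a^2/T$, we have $a^2+b^2\le e^4$ on $[0,T]$. The states $p_{1,2}=ae^{\pm\mathbf i\theta}$ and $z_{1,2}=\pm b\mathbf i$ solve (3), because the coupling force normal to each line is at most $2|b+sa|<21$. Thus $R\le\sqrt2e^2$ and

$$\|p_1(T)-p_2(T)\|=\frac2{\sqrt T}\ge\frac R{6\sqrt T}.$$

Hence part 1) of Theorem 12 has no analogue for (3).

## VI. CONCLUSION

On convex problems that admit an exact penalty, $m$ gains that integrate their own violations give a residual of order at most $\sqrt m\,R/T$. A travelling pulse in a linear program attains this order when $4n\ge m$. On connected networks, under Slater's condition, adaptive edge gains give the corresponding factor $\sqrt N$, which is sharp when $4n\ge N$.

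Two questions remain open. One is whether the logarithm in the dimension bound is necessary. The other is the exact dependence of QNA (4) on $N$ when $n$ is fixed.

## APPENDIX

### A. PROOF OF LEMMA 2

For $\epsilon>0$, put

$$c(t)=\epsilon+\int_I|\mathcal K(t,t')|\,dt',\qquad X=\int_I\frac{b(t)a(t)^{\mathrm T}}{c(t)}\,dt.$$

Suppose that $Xv=\lambda v$ with $\lambda\ne0$ and $0\ne v\in\mathbb C^Q$. The bounded function $\psi=a^{\mathrm T}v/c$ satisfies $\int_Ib\psi=\lambda v$, so it is nonzero. Moreover,

$$\lambda\psi(t)=\frac1{c(t)}\int_I\mathcal K(t,t')\psi(t')\,dt'.$$

Taking suprema gives $|\lambda|\le1$. Hence $\int_I\mathcal K(t,t)/c(t)\,dt=\mathrm{tr}\,X\le Q$. By the Cauchy–Schwarz inequality, $\big(\int_I\sqrt{\mathcal K(t,t)}\,dt\big)^2\le Q\int_Ic$. Let $\epsilon\to0$. ■

### B. PROOF OF LEMMA 3

Orient the edges. The vectors $(x_i-x_j)_{\{i,j\}\in\mathcal E}$ with $x\in\mathbb R^N$ form a subspace of dimension $N-1$. Let $\rho_{ij}$ be the diagonal entries of the orthogonal projection onto it. They sum to $N-1$, and every $v$ in the subspace satisfies $v_{ij}^2\le\rho_{ij}\|v\|^2$.

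Let $Y$ be the left side of the claimed inequality. Summing over the $4n$ real coordinates gives $\|p_i-p_j\|\le\sqrt{\rho_{ij}}\,Y$. Therefore $Y^2\le Y\sum\sqrt{\rho_{ij}}\,\|p_i-p_j\|$. ■
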